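\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\Box$\medskip}

\newcommand{\RR}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\dv}{{\rm div}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{^{\rm T}}
\newcommand{\HS}[1]{\|#1\|_{\rm HS}}
\newcommand{\jw}{\langle\omega\rangle}

\title{The Resolution Limit of Gradient Scoring for\\ Brown--Resnick $r$-Pareto Processes of Mat\'ern Type,\\ and its Removal}
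\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient scoring is used to fit $r$-Pareto processes at many locations because it needs no normalising constant. We show that adding locations can make it inconsistent. Consider $n$ independent exceedances from a Brown--Resnick $r$-Pareto model with known margins and Whittle--Mat\'ern dependence of known smoothness, observed at $L$ well-spread sites in a bounded convex region of dimension $d\leq3$. For a broad class of risk functionals and weights, the errors in the estimated range and extremogram have exact order $\min\{1,(L^{1/d}/n)^{1/2}\}$ as $n,L\to\infty$. The fit is thus consistent if and only if $L=o(n^d)$, although the Fisher information per event stays bounded away from zero. Summing the score over any number of well-spread subsets of $L$ sites does not change this order. We then show that measuring gradients in the metric of one fixed covariance matrix from the model restores the rate $n^{-1/2}$, however fast $L$ grows and still without the normalising constant. For increasing risk functionals, one simulation step then makes the range estimator fully efficient.
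\end{abstract}

\section{Introduction}

Functional peaks-over-threshold analysis regards a random field as extreme when a risk functional $r$ takes a large value, and models such fields by Pareto processes (Ferreira and de Haan, 2014; Dombry and Ribatet, 2015). The generalized $r$-Pareto process of de Fondeville and Davison (2022) allows the risk to be stated on the scale of the data, and yields stochastic generators of windstorms and rainfall. The losses that such a generator predicts depend on how far its events extend, so the range of extremal dependence is a parameter of first importance.

Radar and reanalysis products provide a few dozen events, each recorded at hundreds or thousands of sites. The likelihood then contains a high-dimensional integral over the risk region. To avoid it, de Fondeville and Davison (2018) adapted the gradient score of Hyv\"arinen (2005, 2007) and established asymptotic normality for a fixed set of sites. In both applications of their 2022 paper, however, they found that the fit was more stable when the score was computed on small subsets of the sites, and they advised using about as many sites per subset as there are events. It has not been clear whether this reflects the data, the numerics or the method itself, nor whether all the sites can be used safely.

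The present paper answers these questions for Brown--Resnick models of Mat\'ern type. The method itself loses information, even when the model is exactly true. At spacing $h$, the gradient score retains a fraction of exact order $h$ of the Fisher information on the range. It is consistent if and only if $nh\to\infty$. The same holds for a composite score over arbitrarily many well-spread subsets, with $h$ the spacing within a subset. We also remove the loss. A change of metric gives a scoring rule of the same computational order whose rate does not deteriorate as the grid is refined, and for increasing risk regions a further step attains the Fisher bound. Throughout, the margins and the smoothness are known, the region is convex, and the weights satisfy the conditions of Section~\ref{sec:assumptions}.

The closest work on the efficiency of score matching is by Koehler et al.\ (2023), who relate it to isoperimetric and smoothness constants and give examples in which it is poor. Numerical comparisons are given by Mameli et al.\ (2014) for Gaussian time series and by Zhong et al.\ (2024) for $r$-Pareto processes. Matrix weights in score matching are not new (Barp et al., 2019; Qin and Risteski, 2024), and covariance metrics are used in function-space diffusion models (Pidstrigach et al., 2024). Our contribution on that side is a guarantee that is uniform in the resolution and allows conditioning on a general risk region.

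For Gaussian fields in dimension $d\leq3$, one realisation carries only finite information on the Mat\'ern range (Stein, 1999; Zhang, 2004); a recent general account of infill efficiency is arXiv:2612.19977. That obstruction disappears under replication, whereas ours persists as $n\to\infty$. In extremes, Chenavier and Robert (2022) study infill limits of composite likelihoods for one max-stable field, and Bolin et al.\ (2025) construct sparse Brown--Resnick models for large grids. We know of no earlier result giving the infill efficiency of the gradient score or a threshold for its consistency.

Section~\ref{sec:model} describes the model, the scores and our assumptions. Section~\ref{sec:limit} gives the resolution limit and explains its origin, and Section~\ref{sec:efficient} shows how to remove it. Section~\ref{sec:discussion} discusses the scope of the results. The proofs are in the Appendices.

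\section{Modelling threshold exceedances}\label{sec:model}

\subsection{Brown--Resnick exceedances}

Let $S\subset\RR^d$ be compact and convex with non-empty interior. Let $G$ be a centred stationary Gaussian process with spectral density $\tau^{-1}f_\rho$, and write $\theta=(\tau,\rho)$. The semi-variogram and the extremogram of the associated Brown--Resnick model are
\[
\gamma_\theta(y)=\tau^{-1}\int\{1-\cos(\omega\cdot y)\}f_\rho(\omega)\dd\omega,
\qquad
\pi_\theta(y)=2\left(1-\Phi\left[\{\gamma_\theta(y)/2\}^{1/2}\right]\right).
\]
Our main example is the Whittle--Mat\'ern family
\begin{equation}\label{eq:matern}
f_\rho(\omega)=(\rho+|\omega|^2)^{-\nu-d/2},\qquad \rho,\nu>0,
\end{equation}
whose range is $\rho^{-1/2}$ and whose sill is proportional to $\tau^{-1}\rho^{-\nu}$.

We standardise the margins to unit tail index and take logarithms. Up to a constant factor, the exponent measure is then the image of $e^{-u}\dd u\,\Pr(\mathrm dG)$ under $(u,G)\mapsto G+u$. If $G$ has covariance matrix $\Sigma_\theta$ on a finite set of sites, integration over $u$ gives the intensity
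\begin{equation}\label{eq:intensity}
\lambda_\theta(z)\propto\exp\left(-\tfrac12z\T\Theta_\theta z-p_\theta\T z\right),\quad
p_\theta=\frac{\Sigma_\theta^{-1}\one}{\one\T\Sigma_\theta^{-1}\one},\quad
\Theta_\theta=\Sigma_\theta^{-1}-\Sigma_\theta^{-1}\one p_\theta\T .
\end{equation}

The data $Z_1,\dots,Z_n$ are independent copies of a vector $Z$, indexed by a finite set $\DD\subset S$, whose density is proportional to $\lambda_{\theta_0}$ on a risk region $\A$ and zero elsewhere. For a generalized $r$-Pareto process with tail index $\xi$ and scale function $A$,
\[
\A=\left\{z: r\left[A(e^{\xi z}-1)/\xi\right]\geq0\right\},
\]
with $r$ computed from the sites in $\DD$ and the usual convention at $\xi=0$. The Fisher information for $\rho$ in one event, when $\tau$ is known, is $I=\var\{\partial_\rho\log\lambda_{\theta_0}(Z)\}$.

\subsection{Gradient scores}

For a field $M(z)$ of symmetric non-negative definite matrices that vanishes outside $\A$, let
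\begin{equation}\label{eq:score}
\delta_M(\theta;z)=\dv\{M(z)\nabla\log\lambda_\theta(z)\}
+\tfrac12\nabla\log\lambda_\theta(z)\T M(z)\nabla\log\lambda_\theta(z).
\end{equation}
The score of de Fondeville and Davison (2018; 2022, Appendix~D) uses weights $w_l(y)$ on the scale $y=e^z$. Apart from a term free of $\theta$, it equals \eqref{eq:score} with
\begin{equation}\label{eq:diagonal}
M(z)={\rm diag}\{m_l(z)\},\qquad m_l(z)=\{w_l(y)/y_l\}^2;
\end{equation}
see the comment after \eqref{eq:difference}.

To include composite scores, take subsets $D_1,\dots,D_J$ of $\DD$, each with its own intensity \eqref{eq:intensity} and its own diagonal field $M_j$. Let $\hat\theta=(\hat\tau,\hat\rho)$ be any measurable minimiser of
\begin{equation}\label{eq:composite}
\sum_{i=1}^n\sum_{j=1}^J\delta_{M_j}(\theta;Z_{i,D_j}).
\end{equation}
The ordinary gradient score has $J=1$ and $D_1=\DD$. We write $\GG$ for the Godambe information for $\rho$ in one event, that is, the reciprocal of the $(\rho,\rho)$ entry of the sandwich covariance matrix of \eqref{eq:composite} for $n=1$.

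\subsection{Notation and assumptions}\label{sec:assumptions}

We let $n\to\infty$ and $h\to0$ at arbitrary relative rates. The sites, the number $J$, the risk region and the weights may all change along the sequence, but the positive constants $c$ and $C$ may not. We write $x\asymp x'$ if $c\leq x/x'\leq C$ eventually, and $X\asymp_Px$ if $|X|/x$ and its reciprocal are both $O_P(1)$. Put $\jw=(1+|\omega|^2)^{1/2}$ and $\osc\,z=\max z-\min z$. The fill distance of $D$ is $\sup_{s\in S}{\rm dist}(s,D)$.

\begin{enumerate}
\item[(A1)] The parameter lies in a compact rectangle of $(0,\infty)\times\RR$ with $\theta_0$ in its interior. The function $f_\rho(\omega)$ is smooth, and even in $\omega$. For some $\nu>0$ it lies between two positive multiples of $\jw^{-2\nu-d}$, and for $j\geq0$ and $k\geq1$,
\[
|(\omega\cdot\nabla)^jf_\rho|\leq C_jf_\rho,\qquad
|(\omega\cdot\nabla)^j\partial_\rho^kf_\rho|\leq C_{jk}\jw^{-(d+1)/2}f_\rho .
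\]
There is a lag $y\in S-S$ such that
\begin{equation}\label{eq:lag}
\partial_\rho\gamma_\theta(y)\neq0\quad\text{for all }\theta.
\end{equation}

\item[(A2)] Each $D_j$ is well spread: its fill distance is at most $h$ and its points are at least $ch$ apart. Thus $|D_j|\asymp L\asymp h^{-d}$, where $L=\max_j|D_j|$.

\item[(A3)] The Borel set $\A$ satisfies $\{\min z\geq C\}\subset\A\subset\{\max z\geq-C\}$.

\item[(A4)] Each weight $m$ is a non-negative locally Lipschitz function of the coordinates in its subset, and it vanishes whenever the full vector lies outside $\A$. Moreover
\[
m(z)+\|\nabla m(z)\|_1\leq Ce^{C\,\osc\,z},\qquad
\inf_{\|z\|_\infty\leq t}\int m(z+u\one)e^{-u}\dd u\geq c_t>0\quad(t>0).
\]
\end{enumerate}

The family \eqref{eq:matern} satisfies (A1) for every $\nu>0$ and $d\leq3$, and \eqref{eq:lag} then holds at every non-zero lag. Condition (A3) holds for spatial maxima, minima, weighted averages and point evaluations, whatever the tail index. If $\A=\{r_0(e^z)\geq1\}$, where $r_0$ is increasing and $1$-homogeneous with $r_0(\one)=1$, then the standard weights $w_l(y)=y_l[1-\exp\{1-r_0(y)\}]_+$ satisfy (A4), because $z\mapsto\log r_0(e^z)$ is $1$-Lipschitz in the maximum norm. For a composite score one can define such a region and such weights on every subset, and take $\A$ to be the union of these regions.

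\section{The resolution limit}\label{sec:limit}

\subsection{Information and consistency}

\begin{theorem}\label{th:limit}
Assume {\rm(A1)--(A4)}, with diagonal weights \eqref{eq:diagonal}, and let $n\to\infty$ and $h\to0$.
\begin{enumerate}[\rm(a)]
\item The Fisher and Godambe informations for $\rho$ satisfy $I\asymp1$ and $\GG\asymp h$.
\item We have $\hat\tau-\tau_0=O_P\{(nL)^{-1/2}\}$ and
\[
\hat\rho-\rho_0\asymp_P\min\{1,(nh)^{-1/2}\}.
\]
The error $\pi_{\hat\theta}(y)-\pi_{\theta_0}(y)$ has the same exact order at every lag satisfying \eqref{eq:lag}. In particular, these estimators of $\rho$ and $\pi(y)$ are consistent if and only if $L=o(n^d)$.
\item If $nh\to\infty$, then $(n\GG)^{1/2}(\hat\rho-\rho_0)\to N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

The local scale $\tau$ benefits from a finer grid, so the fitted model reproduces the small-scale roughness of the data ever more accurately. Meanwhile the estimate of extremal dependence at any fixed distance deteriorates. No choice of weights within (A4) alters the order of this loss.

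The theorem also shows what can be gained from subsets. Making them smaller increases $h$ and improves the rate, but using more of them can change only the constant. With well-spread subsets of about $n$ sites, the error in the range is of order $n^{-1/4}$ in the plane and $n^{-1/3}$ in three dimensions. On an interval the estimator is then inconsistent.

\subsection{Origin of the loss}

A Gaussian example, which is not used in the proofs, gives the idea. On a regular grid in $[0,1]$, the covariance $(2\kappa)^{-1}e^{-\kappa|y|}$ has a tridiagonal precision matrix. Up to entries of order $h$, this is $h^{-1}$ times the graph Laplacian, with $\kappa$ added at the two ends of the diagonal. The gradient of the log density is therefore sensitive to $\kappa$ mainly at the two end sites. In effect the score regresses the first and last increments on the end values, and two increments of duration $h$ carry information of order $h$.

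The general proof needs no formula for the precision matrix. For a scalar parameter and a single set of sites, let $b$ be the likelihood score and put $\EE(g,g')=\E(\nabla g\T M\nabla g')$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:idea}
\GG\leq4\,\var(b-\bar b)\qquad\text{whenever}\quad\EE(\bar b,\bar b)\leq\EE(b,b)/4 .
\end{equation}
So the gradient score loses whatever part of $b$ can be reproduced by a function with a much smaller gradient. We show that $b$ can be so reproduced, apart from a remainder with variance of order $h$.

This requires knowing that $b$ really has a large gradient. Enlarging $S$ is equivalent to rescaling the spectral density, so the Gaussian information in $tS$ is a smooth increasing function of $t$. If its derivative vanished, the likelihood score on $S$ would have to be invariant under translation, which is impossible. Hence a boundary layer of width of order $h$ always holds information of order $h$, and the score must vary rapidly with the observations in that layer.

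\section{Statistical inference at any resolution}\label{sec:efficient}

We now use all the sites, so $J=1$ and $\DD=D_1$. Fix any parameter value $\theta_*$, which need not be close to $\theta_0$, and a scalar weight $m$. Take
\begin{equation}\label{eq:metric}
M(z)=m(z)\Sigma_*,\qquad\Sigma_*=\Sigma_{\theta_*}.
\end{equation}
With $v=\Theta_\theta z+p_\theta$, the score \eqref{eq:score} becomes
\[
m(z)\left\{\tfrac12v\T\Sigma_*v-\tr(\Sigma_*\Theta_\theta)\right\}-\nabla m(z)\T\Sigma_*v .
\]
It involves no integral over $\A$, and once the weights are available its sum over the sample costs $O(L^3+nL^2)$ operations. Let $\tilde\theta=(\tilde\tau,\tilde\rho)$ be a measurable minimiser of that sum, and let $\tilde\GG$ be its Godambe information for $\rho$.

Full efficiency is obtained from one Newton step, in which a model expectation is replaced by a simulation average in the spirit of Geyer and Thompson (1992). Define
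\begin{equation}\label{eq:R}
R(x)=\int1\{x+u\one\in\A\}e^{-u}\dd u;
\end{equation}
this is just $r_0(e^x)$ for the homogeneous regions of Section~\ref{sec:assumptions}. Let $g_\theta=\partial_\rho\log\lambda_\theta$, with any additive constant. Given the data, draw $G_1,\dots,G_N$ independently from $N(0,\Sigma_{\tilde\theta})$. Let $\tilde\mu$ and $\tilde I$ be the mean and variance of the values $g_{\tilde\theta}(G_k)$, weighted in proportion to $R(G_k)$, and set
\[
\bar\rho=\tilde\rho+\tilde I^{-1}\left\{n^{-1}\sum_{i=1}^ng_{\tilde\theta}(Z_i)-\tilde\mu\right\}.
\]
We call $\A$ increasing if $z\in\A$ and $z'\geq z$ imply $z'\in\A$.

\begin{theorem}\label{th:efficient}
Assume {\rm(A1)--(A4)}, with $J=1$, $\DD=D_1$ and the weights \eqref{eq:metric}. Let $n\to\infty$ and $h\to0$ at arbitrary relative rates.
\begin{enumerate}[\rm(a)]
\item We have $\tilde\GG\asymp1$, $\tilde\tau-\tau_0=O_P\{(nL)^{-1/2}\}$, and $(n\tilde\GG)^{1/2}(\tilde\rho-\rho_0)\to N(0,1)$ in distribution.
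\item If $\A$ is increasing and $N/n\to\infty$, then $(nI)^{1/2}(\bar\rho-\rho_0)\to N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

Thus $\bar\rho$ attains the information bound that would apply if $\tau$ were known. The number of simulated fields it needs does not depend on the number of sites.

\section{Discussion}\label{sec:discussion}

For the models considered here, instability of the gradient score on fine grids occurs without any misspecification or rounding error. It comes from measuring gradients site by site. Avoiding the normalising constant costs at most a constant factor in efficiency once the metric is suitably chosen.

Our results concern data from the limiting Pareto model. This is the most favourable setting for the existing method, which adds force to Theorem~\ref{th:limit}. It is a real restriction in Theorem~\ref{th:efficient}, which says nothing about bias from a finite threshold or from measurement error. The margins, the smoothness and any anisotropy are taken as known, and unbounded semi-variograms are excluded by (A1).

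Subsets drawn completely at random, as in de Fondeville and Davison (2022), may contain close pairs and need not satisfy (A2). Theorem~\ref{th:limit} therefore identifies a mechanism consistent with their experience, but is not an analysis of their particular fits. We determine orders of magnitude and do not evaluate the constants, which depend on the design and the weights.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Arcang\'eli, R., L\'opez de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. {\it Numer. Math.}, 107, 181--211.
\item arXiv:2612.19977 (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory.
\item Barp, A., Briol, F.-X., Duncan, A. B., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. {\it Advances in Neural Information Processing Systems}, 32.
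\item Bolin, D., Braunsteins, P., Engelke, S. and Huser, R. (2025). Intrinsic Whittle--Mat\'ern fields and sparse spatial extremes. arXiv:2512.23395.
\item Chenavier, N. and Robert, C. Y. (2022). Fixed-domain asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields. arXiv:2209.09296.
\item de Fondeville, R. and Davison, A. C. (2018). High-dimensional peaks-over-threshold inference. {\it Biometrika}, 105, 575--592.
\item de Fondeville, R. and Davison, A. C. (2022). Functional peaks-over-threshold analysis. {\it J. R. Statist. Soc. B}, 84, 1392--1422. arXiv:2002.02711.
\item Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. {\it Statistics and Its Interface}, 8, 9--17.
\item Ferreira, A. and de Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. {\it Bernoulli}, 20, 1717--1737.
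\item Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. {\it J. R. Statist. Soc. B}, 54, 657--699.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. {\it J. Mach. Learn. Res.}, 6, 695--709.
\item Hyv\"arinen, A. (2007). Some extensions of score matching. {\it Comput. Statist. Data Anal.}, 51, 2499--2512.
\item Ibragimov, I. A. and Rozanov, Y. A. (1978). {\it Gaussian Random Processes}. Springer.
\item Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. {\it International Conference on Learning Representations}.
\item Mameli, V., Musio, M. and Dawid, A. P. (2014). Comparisons of Hyv\"arinen and pairwise estimators in two simple linear time series models. Preprint.
\item Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. {\it Math. Comp.}, 74, 743--763.
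\item Nualart, D. (2006). {\it The Malliavin Calculus and Related Topics}, 2nd edition. Springer.
\item Pidstrigach, J., Marzouk, Y., Reich, S. and Wang, S. (2024). Infinite-dimensional diffusion models. {\it J. Mach. Learn. Res.}, 25.
\item Qin, Y. and Risteski, A. (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. {\it Conference on Learning Theory}.
\item Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. {\it J. Funct. Anal.}, 152, 176--201.
\item Stein, M. L. (1999). {\it Interpolation of Spatial Data}. Springer.
\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. {\it J. Amer. Statist. Assoc.}, 99, 250--261.
\item Zhong, P., Sisson, S. A. and Beranger, B. (2024). Fast and flexible inference for spatial extremes. arXiv:2407.13958.
\end{list}}

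\appendix

\section{Gaussian information near the boundary}

\subsection{Notation}

We rescale $f_\rho$ so that $\tau_0=1$, and place the origin in the interior of $S$. Write $f=f_{\rho_0}$, $\Sigma=\Sigma_{\theta_0}$, $\alpha=\nu+d/2$ and $\beta=\min(1,\alpha)$. Note that $\beta>1/2$. All statements are for sufficiently small $h$.

Let $\HH$ be the real Hilbert space of tempered distributions $\mu$ with $\|\mu\|^2=\int|\hat\mu|^2f<\infty$. The point mass $\delta_s$ has transform $e^{i\omega\cdot s}$, so $\langle\delta_s,\delta_{s'}\rangle={\rm cov}\{G(s),G(s')\}$. The formula $u_\eta(s)=\langle\eta,\delta_s\rangle$ defines an isomorphism $\eta\mapsto u_\eta$ from $\HH$ onto the Sobolev space $H^\alpha(\RR^d)$, and $\langle\eta,\mu\rangle=\int u_\eta\mu$ for $\mu\in L^2$.

For compact $U$, let $\HH_U$ be the closed span of the differences $\delta_s-\delta_{s'}$, $s,s'\in U$, and let $P_U$ be the orthogonal projection onto it. Elements of $\HH_U$ are supported in $U$ and have total mass zero. The vector $q_U=(1-P_U)\delta_s$ is the same for all $s\in U$, and $\|q_U\|\leq C$. For finite $D=\{s_l\}$ put $\iota x=\sum_lx_l\delta_{s_l}$, so that $\Sigma=\iota^*\iota$. A contrast is a vector $x$ with $\one\T x=0$.

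Let $T_\psi$ be the Fourier multiplier with symbol $\psi$. We call $\psi$ admissible if it is real, even and smooth, and $|(\omega\cdot\nabla)^j\psi|\leq C_j\jw^{-(d+1)/2}$ for all $j\geq0$. By (A1), the symbols
\[
\psi_\rho=\frac{f_\rho-f}{(\rho-\rho_0)f},
\]
extended by continuity at $\rho_0$, are admissible uniformly in $\rho$, as are their $\rho$-derivatives. Given $T=T_\psi$, we write $W_U=P_UTP_U$. By \eqref{eq:lag}, $W_S\neq0$ when $\psi=\psi_\rho$.

Roughness at scale $k\in(0,1]$ is measured by
\[
N_k(\mu)^2=\int\min(1,k\jw)^{2\beta}|\hat\mu|^2f\dd\omega,\qquad
N_k(X)^2=\sum_iN_k(Xe_i)^2,
\]
where $X$ is an operator and $(e_i)$ is an orthonormal basis of $\HH$. We fix a smooth compactly supported function $\chi$ equal to one near $2S$. We also fix a smooth even probability density $\varphi$ supported in the unit ball, and put $\varphi_k=k^{-d}\varphi(\cdot/k)$.

\subsection{Dilations and translations}

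The bound \eqref{eq:hs} below is of a classical type (Ibragimov and Rozanov, 1978). The use of translations to gain half a derivative in part (ii) is in the spirit of Savar\'e (1998).

\begin{lemma}\label{lem:dilation}
Let $T=T_\psi$ with $\psi$ admissible, and put $\Psi_1(t)=\HS{P_{tS}T}^2$ and $\Psi_2(t)=\HS{W_{tS}}^2$.
\begin{enumerate}[\rm(i)]
\item Both functions are smooth and non-decreasing on $[1/2,2]$.
\item $N_k(P_{tS}T)^2\leq Ck$ for $1/2\leq t\leq1$ and $0<k\leq1$.
\item If $W_S\neq0$, then $\Psi_2'(1)>0$.
\end{enumerate}
For $\psi=\psi_\rho$, all the bounds, including a positive lower bound on $\Psi_2'(1)$, are uniform in $\rho$.
\end{lemma}

\begin{proof}
For $\mu\in\HH_{2S}$, the real and imaginary parts of $\hat\mu(\omega)$ are the inner products of $\mu$ with the elements of $\HH$ corresponding to $\chi(s)\cos(\omega\cdot s)$ and $\chi(s)\sin(\omega\cdot s)$. These have norm $O(\jw^\alpha)$. By Bessel's inequality, $\sum_i|\hat\mu_i(\omega)|^2\leq C/f(\omega)$ for any orthonormal system in $\HH_{2S}$. Hence, for any bounded symbol $\phi$,
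\begin{equation}\label{eq:hs}
\HS{T_\phi P_U}^2\leq C\int|\phi|^2\dd\omega,\qquad U\subset2S.
\end{equation}
For $U\subset U'\subset 2S$, orthogonality gives
\begin{equation}\label{eq:pythagoras}
\begin{aligned}
\HS{(P_{U'}-P_U)T}^2&=\HS{P_{U'}T}^2-\HS{P_UT}^2,\\
\HS{W_{U'}-W_U}^2&=\HS{W_{U'}}^2-\HS{W_U}^2,
\end{aligned}
\end{equation}
so $\Psi_1$ and $\Psi_2$ are non-decreasing.

(i) Dilation identifies $\HH_{tS}$ with $\HH_S$ equipped with the spectral density $k_tf$, where $k_t=t^{-d}f(\cdot/t)/f$. By (A1), $k_t$ is bounded above and below and is a smooth function of $t$ with values in $L^\infty$. Thus $\Gamma_t=P_ST_{k_t}P_S$ is positive and invertible on $\HH_S$, and smooth in operator norm. With $\phi_t=k_t^{1/2}\psi(\cdot/t)$ and $\tilde\phi_t=k_t\psi(\cdot/t)$,
\[
\Psi_1(t)=\HS{T_{\phi_t}P_S\Gamma_t^{-1/2}}^2,\qquad
\Psi_2(t)=\HS{\Gamma_t^{-1/2}P_ST_{\tilde\phi_t}P_S\Gamma_t^{-1/2}}^2.
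\]
Both symbols are smooth functions of $t$ with values in $L^2(\mathrm d\omega)$, so \eqref{eq:hs} proves (i). For $\psi=\psi_\rho$ the same argument gives joint smoothness in $(t,\rho)$.

(ii) Let $\sigma_y$ denote translation by $y$. It is unitary, commutes with $T$, and satisfies $\sigma_yP_U=P_{U+y}\sigma_y$. Take $U=tS$ and $|y|$ small. By convexity, both $U$ and $U+y$ lie in $(t+C|y|)S$. So (i) and \eqref{eq:pythagoras} give $\HS{(P_{U+y}-P_U)T}^2\leq C|y|$. Now
\[
(\sigma_y-1)P_UT=(P_{U+y}-P_U)T\sigma_y+P_UT(\sigma_y-1).
\]
By \eqref{eq:hs}, the last term has squared norm at most $C\int\jw^{-d-1}\min(1,|y||\omega|)^2\dd\omega\leq C|y|$. The finite measure $\varpi(\mathrm d\omega)=\sum_i|\widehat{P_UTe_i}|^2f\dd\omega$ therefore satisfies $\int|e^{i\omega\cdot y}-1|^2\dd\varpi\leq C|y|$. Averaging over $|y|\leq1/x$ gives $\varpi(|\omega|>x)\leq C/x$. Since $2\beta>1$, it follows that $\int\min(1,k\jw)^{2\beta}\dd\varpi\leq Ck$.

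(iii) Suppose that $\Psi_2'(1)=0$. As $\Psi_2'\geq0$, we also have $\Psi_2''(1)=0$, so $\Psi_2(1+t)-\Psi_2(1)=O(t^3)$. Comparing $S$ and $S+y$ with $(1+C|y|)S$ in \eqref{eq:pythagoras} yields
\[
\HS{\sigma_yW_S\sigma_{-y}-W_S}=O(|y|^{3/2}).
\]
Divide an arbitrary translation into $j$ equal steps and let $j\to\infty$. This shows that $W_{S+y}=W_S$ for all $y$. The range of $W_S$ then consists of distributions supported in both $S$ and $S+y$, so $W_S=0$. Uniformity in $\rho$ follows from joint smoothness and compactness.
\end{proof}

\subsection{Discretisation}

We use the following inequality of Narcowich et al.\ (2005), in the form valid for all real $\alpha>d/2$ given by Arcang\'eli et al.\ (2007). If $u\in H^\alpha(\RR^d)$ vanishes on a subset of $S$ whose fill distance is at most $h$, and $h$ is small enough, then $\|u\|_{L^2(S)}\leq Ch^\alpha\|u\|_{H^\alpha}$. The $h$-neighbourhood $S^h$ of $S$ lies in $(1+Ch)S$, so after a dilation the same result gives
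\begin{equation}\label{eq:zeros}
\|u\|_{L^2(S^h)}\leq Ch^\alpha\|u\|_{H^\alpha}.
\end{equation}

\begin{lemma}\label{lem:discrete}
Let $D\subset S$ be finite with fill distance at most $h$, and let $\mu\in\HH_S$.
\begin{enumerate}[\rm(i)]
\item $\|(1-P_D)\mu\|\leq CN_h(\mu)$.
\item If $D$ is well spread, then $h^{2\nu}\Id\leq C\Sigma$, and the contrast $x$ defined by $P_D\mu=\iota x$ satisfies $h^\nu|x|\leq CN_h(\mu)$.
\item If $D$ is well spread and $D'\subset D$ has fill distance at most $Kh$, for fixed $K\geq1$, then $\|(1-P_{D'})\iota x\|\leq C_Kh^\nu|x|$ for every contrast $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mu_h=\mu*\varphi_h$ is supported in $S^h$ and integrates to zero. Comparison of Fourier multipliers gives
\begin{equation}\label{eq:mollify}
\|\mu-\mu_h\|+h^\alpha\|\mu_h\|_{L^2}\leq CN_h(\mu).
\end{equation}

(i) Let $\eta$ be a unit vector orthogonal to $\HH_D$. Then $u_\eta$ takes a constant value $c_\eta=O(1)$ on $D$, so \eqref{eq:zeros} applies to $u=u_\eta-c_\eta\chi$. Now use \eqref{eq:mollify} in $\langle\eta,\mu\rangle=\langle\eta,\mu-\mu_h\rangle+\int u\mu_h$.

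(ii) Given a vector $v$ indexed by $D$, interpolate it by a sum $u_\eta$ of disjoint smooth bumps with radius proportional to $h$. Then $\|u_\eta\|_{H^j}\leq Ch^{d/2-j}|v|$ for integers $j\geq0$, and interpolation gives $\|\eta\|\leq Ch^{-\nu}|v|$. Since $v\T x=\langle\eta,\iota x\rangle$ for every $x$, we obtain $h^\nu|x|\leq C\|\iota x\|$, which is the first claim. If $\iota x=P_D\mu$, then
\[
v\T x=\langle\eta,\mu-\mu_h\rangle+\int u_\eta\mu_h-\langle\eta,(1-P_D)\mu\rangle,
\]
and the second claim follows from (i) and \eqref{eq:mollify}.

(iii) Take a unit vector $\eta$ orthogonal to $\HH_{D'}$ and define $u$ as in (i). Sobolev's inequality on disjoint balls of radius proportional to $h$, followed by \eqref{eq:zeros} for $D'$, gives
\[
\sum_{s\in D}u(s)^2\leq C\left\{h^{-d}\|u\|_{L^2(S^h)}^2+h^{2\nu}\|u\|_{H^\alpha}^2\right\}\leq C_Kh^{2\nu}.
\]
The result follows because $\langle\eta,\iota x\rangle=\sum_lx_lu(s_l)$.
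\end{proof}

Lemmas~\ref{lem:dilation}(ii) and~\ref{lem:discrete}(i), with \eqref{eq:pythagoras}, show that for admissible symbols and any $D$ with fill distance at most $h$,
\begin{equation}\label{eq:gap}
\HS{(P_S-P_D)T}^2\leq Ch,\qquad0\leq\HS{W_S}^2-\HS{W_D}^2\leq Ch.
\end{equation}

From now on we treat the two theorems together, by putting
\[
(B,\varepsilon)=(h^{2\nu}\Id,\,h)\quad\text{in the diagonal case},\qquad
(B,\varepsilon)=(\Sigma_*,\,1)\quad\text{in the covariance case}.
\]
For well-spread $D$, define $|\iota x|_B^2=x\T Bx$ on $\HH_D$, and $|X|_B^2=\sum_i|Xe_i|_B^2$ for an operator with range in $\HH_D$. This is a Hilbert--Schmidt norm, so $|XY|_B\leq|X|_B\|Y\|$ for any bounded operator or vector $Y$. In both cases $B\leq C\Sigma$. In the covariance case $|X|_B\asymp\HS X$, because the spectral densities in the family are comparable.

\begin{lemma}\label{lem:energy}
Let $D$ be well spread. For admissible symbols, $|P_DT|_B^2\leq C\varepsilon$. For $T=T_{\psi_\rho}$, uniformly in $\rho$, we have $\tr\,W_D=o(L^{1/2})$ and
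\begin{equation}\label{eq:coercive}
|tP_D+t'W_D|_B^2\geq c(Lt^2+\varepsilon t'^2),\qquad t,t'\in\RR.
\end{equation}
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:hs} in the covariance case. In the diagonal case it follows from $P_DT=P_DP_ST$ and Lemmas~\ref{lem:discrete}(ii) and~\ref{lem:dilation}(ii).

For any operator $Y$ of finite rank, $|\tr\,W_D|\leq\tr|Y|+L^{1/2}\HS{W_S-Y}$. The operators $W_S$ form a compact set in Hilbert--Schmidt norm as $\rho$ varies, so $\tr\,W_D=o(L^{1/2})$ uniformly. Also $\HS{W_D}\geq c$, by \eqref{eq:gap}. Expanding $\HS{tP_D+t'W_D}^2$ now proves \eqref{eq:coercive} in the covariance case.

In the diagonal case write $X=tP_D+t'W_D$. By Lemma~\ref{lem:discrete}(iii),
\[
\HS{(P_D-P_{D'})X}\leq C|X|_B
\]
whenever $D'\subset D$ has fill distance $O(h)$. The projection $P_D-P_{D'}$ has rank $|D\setminus D'|$. We make two choices of $D'$.

First let $D'$ be a maximal $Kh$-separated subset of $D$, with $K$ so large that $|D'|\leq|D|/2$. Applying \eqref{eq:gap} to $D'$ gives
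\begin{equation}\label{eq:bulk}
C|X|_B\geq c|t|L^{1/2}-C|t'|h^{1/2}.
\end{equation}

Next let $D'=D\cap(1-Kh)S$, with a new constant $K$. By convexity its fill distance is $O(h)$, and a volume comparison gives $|D\setminus D'|\leq C_KhL$. The symmetry of $W_D$, \eqref{eq:gap} and Lemma~\ref{lem:dilation}(iii) imply that
\[
2\HS{(P_D-P_{D'})W_D}^2\geq\HS{W_D}^2-\HS{W_{D'}}^2
\geq\Psi_2(1)-Ch-\Psi_2(1-Kh)\geq2h,
\]
once $K$ is fixed large enough and $h$ is small. Therefore
\begin{equation}\label{eq:layer}
C|X|_B\geq|t'|h^{1/2}-C|t|(hL)^{1/2}.
\end{equation}
Adding a small fixed multiple of \eqref{eq:bulk} to \eqref{eq:layer} proves \eqref{eq:coercive} for small $h$.
\end{proof}

\section{Proofs}

\subsection{The log likelihood ratio}

By a quadratic on $D$ we mean a function $g(z)=\frac12z\T Vz+v\T z$, with $V$ symmetric, $V\one=0$ and $\one\T v=0$, taken modulo constants. It depends only on the increments of $z$. Its kernel is the pair $(W,w)=(\iota V\iota^*,\iota v)$, and
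\begin{equation}\label{eq:norms}
\var\,g(G)=\tfrac12\HS W^2+\|w\|^2,\qquad
\|g\|_B^2:=\E\{\nabla g(G)\T B\nabla g(G)\}=|W|_B^2+|w|_B^2.
\end{equation}
More generally, a symmetric Hilbert--Schmidt operator $W$ on $\HH_S$ and a vector $w\in\HH_S$ define a variable $g(G)$ in the first two Wiener chaoses of the increments of $G$, with the same variance formula. We call this a quadratic on $S$.

Let $\ell_\theta=\log(\lambda_\theta/\lambda_{\theta_0})$ on a well-spread set $D$, and put
\[
\Delta(\theta)^2=L(\tau-1)^2+\varepsilon(\rho-\rho_0)^2.
\]

\begin{lemma}\label{lem:ratio}
We can write $\ell_\theta=(\tau-1)a+(\rho-\rho_0)b_\theta$, where $a$ and $b_\theta$ are quadratics with the following properties. The kernel of $a$ is $(-P_D,0)$, and that of $b=b_{\theta_0}$ is $(P_DTP_D,P_DTq_D)$, where $T=T_{\psi_{\rho_0}}$. The function $b_\theta$ and each of its $\theta$-derivatives have norm $\|\cdot\|_B=O(\varepsilon^{1/2})$, uniformly in $\theta$. Finally,
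\[
\|\ell_\theta\|_B\asymp\Delta(\theta),\qquad\|ta+t'b\|_B^2\asymp Lt^2+\varepsilon t'^2.
\]
\end{lemma}

\begin{proof}
For contrasts $x$ we have $\Theta_\theta\Sigma_\theta x=x$, while $\Theta_\theta\one=0$ and $\Sigma_\theta p_\theta\propto\one$. Hence $\iota\Theta_{\theta_0}\iota^*=P_D$, $\iota p_{\theta_0}=q_D$, and
\[
\Theta_{\theta_0}-\Theta_\theta=\Theta_{\theta_0}(\Sigma_\theta-\Sigma)\Theta_\theta,\qquad
p_{\theta_0}-p_\theta=\Theta_{\theta_0}(\Sigma_\theta-\Sigma)p_\theta.
\]
Put $\phi_\theta=f_\rho/(\tau f)$ and $Y_\theta=\iota\Theta_\theta\iota^*$. Then $\Sigma_\theta=\iota^*T_{\phi_\theta}\iota$, so $\ell_\theta$ has kernel
\begin{equation}\label{eq:kernel}
\left(P_DT_{\phi_\theta-1}Y_\theta,\;P_DT_{\phi_\theta-1}\,\iota p_\theta\right).
\end{equation}
Here $Y_\theta$ is the inverse on $\HH_D$ of $P_DT_{\phi_\theta}P_D$, and $\iota p_\theta=(1-Y_\theta T_{\phi_\theta})\delta_s$ for any $s\in D$. By (A1), both are bounded, together with each of their $\theta$-derivatives, uniformly in $D$.

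Since $\Theta_{\tau,\rho}=\tau\Theta_{1,\rho}$ and $p_\theta$ does not depend on $\tau$, the decomposition holds with $a=-\frac12z\T\Theta_{\theta_0}z$ and with $b_\theta$ having kernel
\[
\left(\tau P_DT_{\psi_\rho}Y_{1,\rho},\;P_DT_{\psi_\rho}\,\iota p_{1,\rho}\right).
\]
Every derivative of this kernel is a sum of terms $P_DT_\psi Y$, with $\psi$ admissible and $Y$ bounded. Lemma~\ref{lem:energy} and $|P_D|_B^2\leq CL$ give all the upper bounds.

For the lower bounds, $Y_\theta$ has a bounded inverse on $\HH_D$, so \eqref{eq:kernel} gives $\|\ell_\theta\|_B\geq c|P_DT_{\phi_\theta-1}P_D|_B$. As $\phi_\theta-1=(\tau^{-1}-1)+\tau^{-1}(\rho-\rho_0)\psi_\rho$, inequality \eqref{eq:coercive} applies. It applies directly to $ta+t'b$.
\end{proof}

\subsection{Moments under the Pareto law}

In the diagonal case we multiply $M$ by $h^{2\nu}$, which changes neither the estimator nor $\GG$. For quadratics on $D=D_j$, put
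\[
\LL g=\dv(M\nabla g)+(\nabla\log\lambda_{\theta_0})\T M\nabla g,\qquad
\EE(g,g')=\E\{(\nabla g\T M\nabla g')(Z)\}.
\]
Then
\begin{equation}\label{eq:difference}
\delta_M(\theta;\cdot)-\delta_M(\theta_0;\cdot)=\LL\ell_\theta+\tfrac12\nabla\ell_\theta\T M\nabla\ell_\theta .
\end{equation}
The first term on the right is the divergence of a vector field relative to the measure with density $\lambda_{\theta_0}$. Both terms are therefore unchanged by a change of coordinates in which $M$ transforms as a tensor. Taking $y=e^z$ gives \eqref{eq:diagonal}.

We realise $Z$ as the restriction to $\DD$ of $G+u$, under the probability law proportional to $1\{G_\DD+u\one\in\A\}e^{-u}\dd u\,\Pr(\mathrm dG)$. This gives a meaning to $g(Z)$ for quadratics on $S$. Expressions written in terms of $G$ always refer to the Gaussian law, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

\begin{lemma}\label{lem:moments}
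Fix $p\geq2$.
\begin{enumerate}[\rm(i)]
\item For every quadratic on $S$, $\|g(Z)-\E g(Z)\|_p^2\asymp\var\,g(G)$. For quadratics on $\DD$ this remains true, uniformly, when $Z$ is generated under any other $\theta$.
\item For quadratics on $D_j$,
\[
\EE(g,g)\asymp\|g\|_B^2,\quad
\|(\nabla g\T M\nabla g')(Z)\|_p\leq C\|g\|_B\|g'\|_B,\quad
\|\LL g(Z)\|_p\leq C\|g\|_B.
\]
\item For quadratics on $D_j$, $\E\,\LL g(Z)=0$ and $\E\{g'(Z)\LL g(Z)\}=-\EE(g,g')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1), $G$ has continuous paths and $G^*=\sup_S|G|$ has Gaussian tails, uniformly in $\theta$. The increments of $Z$ are distributed as those of $G$ under the density $R(G)/\E R(G)$, and (A3) gives
\[
ce^{-G^*}\leq R(G)\leq Ce^{G^*}.
\]
Gaussian polynomials $X$ of degree at most two satisfy $\|X\|_p\leq C_p\|X\|_2$, with constants independent of the dimension. In particular, for one sufficiently large $t$ and all such $X$,
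\begin{equation}\label{eq:truncate}
\E(X^2;G^*\leq t)\geq\tfrac12\E X^2.
\end{equation}
H\"older's inequality gives the upper bound in (i), and \eqref{eq:truncate}, applied to $g$ minus an arbitrary constant, gives the lower bound. For other $\theta$, use also $c\Sigma\leq\Sigma_\theta\leq C\Sigma$. The first two assertions of (ii) follow in the same way from (A4). For the lower bound on $\EE$, integrate first over $u$ and apply \eqref{eq:truncate} to each component of $B^{1/2}\nabla g$.

For the last assertion of (ii), write $Q=\Sigma^{-1}$ and $|x|_Q^2=x\T Qx$, and let $\partial_k$ be differentiation along the $k$th column of $\Sigma^{1/2}$. Meyer's inequality (Nualart, 2006, Proposition~1.5.4) states that for a Sobolev vector field $F$ evaluated at $G\sim N(0,\Sigma)$,
\[
\|G\T QF-\dv\,F\|_p\leq C_p\Big\|\Big(|F|_Q^2+\sum_k|\partial_kF|_Q^2\Big)^{1/2}\Big\|_p,
\]
where $C_p$ does not depend on the dimension. Fix $u$ and take $F=(M\nabla g)(G+u\one)$. By \eqref{eq:intensity},
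\[
\LL g(G+u\one)=\dv\,F-G\T QF+\frac{(\one\T QG-1)\,\one\T QF}{\one\T Q\one}.
\]
Since $\one\T Q\one\geq1/\var\,G(s)$, the final term is at most $(|X_0|+C)|F|_Q$ in modulus, where $X_0$ is standard normal.

Put $\Omega_u=Ce^{CG^*}1\{G^*+u\geq-C\}$. By (A3) and (A4), every weight satisfies $m\leq\Omega_u$ and
\[
\sum_k(\partial_km)^2=\nabla m\T\Sigma\nabla m\leq C\|\nabla m\|_1^2\leq C\Omega_u^2 .
\]
Use $Q\leq Ch^{-2\nu}\Id$ in the diagonal case, and $\Sigma_*Q\Sigma_*\leq C\Sigma_*$ in the covariance case. Either way,
\[
|F|_Q^2+\sum_k|\partial_kF|_Q^2\leq C\Omega_u^2\{\nabla g\T B\nabla g+\tr(VBV\Sigma)\}.
\]
H\"older's inequality now gives $\|\LL g(G+u\one)\|_p\leq C\|\Omega_u\|_{3p}\|g\|_B$. The Gaussian tail of $G^*$ makes $\int e^{-u}\|\Omega_u\|_{3p}^p\dd u$ finite, which proves (ii).

Finally, the fields $\lambda_{\theta_0}M\nabla g$ and $g'\lambda_{\theta_0}M\nabla g$ are locally Lipschitz and are integrable together with their derivatives. Their divergences thus integrate to zero, and vanish almost everywhere outside $\A$. This proves (iii).
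\end{proof}

For a composite score we regard $g$ as a family $(g_j)$ of quadratics, one on each $D_j$. We define $\LL g$, $\nabla g\T M\nabla g'$, $\EE(g,g')$ and $\|g\|_B^2$ by averaging over $j$. By the Minkowski and Cauchy--Schwarz inequalities, the bounds of Lemmas~\ref{lem:ratio} and~\ref{lem:moments}(ii) still hold, with constants independent of $J$.

\subsection{Information bounds}

Let $T=T_{\psi_{\rho_0}}$. The likelihood score for $\rho$ on $\DD$ has kernel $(W_\DD,P_\DD Tq_\DD)$; the algebra leading to \eqref{eq:kernel} does not use separation of the sites. Thus \eqref{eq:gap}, \eqref{eq:norms} and Lemma~\ref{lem:moments}(i) give $I\asymp1$.

To eliminate $\tau$, put $\kappa=\EE(a,b)/\EE(a,a)$ and $b^*=b-\kappa a$. Lemmas~\ref{lem:ratio} and~\ref{lem:moments} give
\[
|\kappa|\leq C(\varepsilon/L)^{1/2},\qquad\EE(b^*,b)=\EE(b^*,b^*)\asymp\varepsilon .
\]
By \eqref{eq:difference}, the estimating functions at $\theta_0$ are $\LL a$ and $\LL b$, and their expected derivative is the Gram matrix of $(a,b)$ under $\EE$. Writing $\GG$ for the Godambe information in either case, we obtain
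\begin{equation}\label{eq:godambe}
\GG=\frac{\EE(b^*,b^*)^2}{\E\{\LL b^*(Z)^2\}}\geq c\varepsilon.
\end{equation}
In the covariance case, Lemma~\ref{lem:moments}(iii) and the Cauchy--Schwarz inequality give $\GG\leq\var\,b(Z)=I$. Hence $\tilde\GG\asymp1$.

It remains to prove that $\GG\leq Ch$ in the diagonal case. We use a form of \eqref{eq:idea} in which one test function serves all the subsets. Fix a large $K$. Choose $U=(1-CKh)S$ so that its $Kh$-neighbourhood lies in $S$, let $\Xi$ denote convolution with $\varphi_{Kh}$, and put $X=\Xi P_UT$. The range of $X$ lies in $\HH_S$. Lemma~\ref{lem:dilation} and comparison of multipliers give
\begin{equation}\label{eq:smooth}
\begin{aligned}
\HS{P_ST-X}&\leq\HS{(P_S-P_U)T}+CN_{Kh}(P_UT)\leq C(Kh)^{1/2},\\
N_h(X)&\leq CK^{-\beta}N_{Kh}(P_UT)\leq CK^{1/2-\beta}h^{1/2},
\end{aligned}
\end{equation}
where $C$ does not depend on $K$ provided $Kh$ is small. Let $b_S$ and $\bar b$ be the quadratics on $S$ with kernels
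\[
(P_STP_S,\;P_STq_S),\qquad(XP_U\Xi,\;Xq_S).
\]
Both operators are symmetric. By the first line of \eqref{eq:smooth} and Lemma~\ref{lem:moments}(i),
\begin{equation}\label{eq:remainder}
\var\{(b_S-\bar b)(Z)\}\leq CKh.
\end{equation}

We next condition on the values of $G+u$ in $D=D_j$, under the measure $e^{-u}\dd u\,\Pr(\mathrm dG)$. Choose $s\in D$ and put $z_s=G(s)+u$. The measure factorises as $e^{-z_s}\dd z_s\times e^{G(s)}\Pr(\mathrm dG)$. Under the normalised second factor, $G$ is shifted by the function $u_{\delta_s}$. In terms of the recentred field, a kernel $(W,w)$ becomes $(W,w+W\delta_s)$. Conditioning on the increments in $D$ projects this kernel by $P_D$. Undoing the shift, we find that the conditional expectation has kernel
\begin{equation}\label{eq:conditional}
\left(P_DWP_D,\;P_D(w+Wq_D)\right).
\end{equation}

Because $q_S+P_Sq_D=q_D$, the conditional expectation of $b_S$ is $b_j$. Let $\bar b_j$ be that of $\bar b$. Both components of its kernel have the form $P_DXY$ with $Y$ bounded, so Lemma~\ref{lem:discrete}(ii) and \eqref{eq:smooth} give
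\[
\|\bar b_j\|_B\leq CN_h(X)\leq CK^{1/2-\beta}h^{1/2},\qquad j=1,\dots,J.
\]
The $j$th term of $\LL b^*$ depends only on the values in $D_j$ and vanishes almost everywhere outside $\A$. We may therefore drop the indicator of $\A$, condition in each term separately, and apply Lemma~\ref{lem:moments}(iii):
\[
-\E\{(b_S-\bar b)(Z)\,\LL b^*(Z)\}=\EE(b^*,b)-\EE\{b^*,(\bar b_j)\}\geq\EE(b^*,b^*)-CK^{1/2-\beta}h.
\]
As $\beta>1/2$, we can fix $K$ so that the right-hand side is at least $\EE(b^*,b^*)/2$. The Cauchy--Schwarz inequality, \eqref{eq:godambe} and \eqref{eq:remainder} then yield
\[
\GG\leq4\,\var\{(b_S-\bar b)(Z)\}\leq Ch.
\]
This proves Theorem~\ref{th:limit}(a). In both cases we now have $\GG\asymp\varepsilon$ and $\E\{\LL b^*(Z)^2\}\asymp\varepsilon$. \hfill$\Box$

\subsection{Theorems~\ref{th:limit}(b), \ref{th:limit}(c) and~\ref{th:efficient}(a)}

Here $\hat\theta$ denotes the minimiser in either case. Let $\EE_n(g,g')$ and $\LL_ng$ be the sample averages of $\nabla g\T M\nabla g'$ and $\LL g$. By Lemma~\ref{lem:moments},
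\begin{equation}\label{eq:empirical}
\|(\EE_n-\EE)(g,g')\|_2\leq Cn^{-1/2}\|g\|_B\|g'\|_B,\qquad\|\LL_ng\|_2\leq Cn^{-1/2}\|g\|_B.
\end{equation}
On the parameter rectangle, any smooth function $Y$ satisfies
\[
\sup_\theta|Y|\leq C\sum_{i,j\leq1}\int|\partial_\tau^i\partial_\rho^jY|\dd\theta .
\]
The derivative bounds in Lemma~\ref{lem:ratio} therefore make the orders in \eqref{eq:empirical} uniform in $\theta$, when $g$ and $g'$ are chosen among $a$, $b_\theta$ and the derivatives of $b_\theta$.

By \eqref{eq:difference}, $\hat\theta$ minimises $\frac12\EE_n(\ell_\theta,\ell_\theta)+\LL_n\ell_\theta$. This function is zero at $\theta_0$, and uniformly in $\theta$ it is at least
\[
\{c-O_P(n^{-1/2})\}\Delta(\theta)^2-O_P(n^{-1/2})\Delta(\theta).
\]
Hence
\begin{equation}\label{eq:rate}
\Delta(\hat\theta)=O_P(n^{-1/2}).
\end{equation}
As the parameter set is bounded, this gives all the stated upper bounds on $\hat\tau-1$ and $\hat\rho-\rho_0$.

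Put $b^*_\theta=(\partial_\rho-\kappa\partial_\tau)\ell_\theta$. It equals $b^*$ at $\theta_0$, and it and its derivatives have norm $O(\varepsilon^{1/2})$. When $\hat\theta$ is an interior point,
\[
\EE_n(\ell_{\hat\theta},b^*_{\hat\theta})+\LL_nb^*_{\hat\theta}=0.
\]
Using $\EE(a,b^*)=0$, we have, uniformly in $\theta$,
\begin{align*}
\EE_n(\ell_\theta,b^*_\theta)&=(\rho-\rho_0)\EE(b^*,b^*)+O_P(\varepsilon^{1/2})\,\Delta(\theta)\,(|\theta-\theta_0|+n^{-1/2}),\\
\LL_nb^*_\theta&=\LL_nb^*+O_P\{(\varepsilon/n)^{1/2}\}\,|\theta-\theta_0|.
\end{align*}
Together with \eqref{eq:rate}, these show that when $\hat\theta$ is interior,
\begin{equation}\label{eq:expansion}
(n\varepsilon)^{1/2}(\hat\rho-\rho_0)=\zeta_n+O_P(1)\,(|\hat\theta-\theta_0|+n^{-1/2}),\qquad
\zeta_n=-\frac{(n\varepsilon)^{1/2}\LL_nb^*}{\EE(b^*,b^*)}.
\end{equation}
The variance of $\zeta_n$ is $\varepsilon/\GG\asymp1$. Since $\|\LL b^*(Z)\|_4\leq C\|\LL b^*(Z)\|_2$, Lyapunov's theorem gives $(\GG/\varepsilon)^{1/2}\zeta_n\to N(0,1)$, whatever the behaviour of $n\varepsilon$.

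If $n\varepsilon\to\infty$, then $\hat\theta$ is consistent by \eqref{eq:rate}, and \eqref{eq:expansion} proves Theorems~\ref{th:limit}(c) and~\ref{th:efficient}(a).

For the lower bound in Theorem~\ref{th:limit}(b), let $e_n=\min\{1,(nh)^{-1/2}\}$ and take $t>0$ small. On the event $|\hat\rho-\rho_0|\leq te_n$, the point $\hat\theta$ is interior except with probability $o(1)$. The left-hand side of \eqref{eq:expansion} is then at most $t$ in modulus, and $|\hat\theta-\theta_0|\leq t+o_P(1)$. So on this event $|\zeta_n|\leq tO_P(1)+o_P(1)$, where the $O_P(1)$ variable does not depend on $t$. As $\zeta_n$ is asymptotically normal with variance bounded away from zero,
\[
\lim_{t\to0}\limsup_{n\to\infty}\Pr(|\hat\rho-\rho_0|\leq te_n)=0.
\]

Finally, $\hat\tau-1=o_P(e_n)$, and under \eqref{eq:lag} the derivative $\partial_\rho\pi_\theta(y)$ is bounded away from zero. The mean value theorem gives the assertion about the extremogram. The consistency criterion follows because $e_n\to0$ if and only if $nh\to\infty$, and $L\asymp h^{-d}$. \hfill$\Box$

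\subsection{Theorem~\ref{th:efficient}(b)}

Write $g=g_{\tilde\theta}$, treated as a fixed function inside expectations, and let $\E_\theta$ refer to the Pareto law with parameter $\theta$. By Lemma~\ref{lem:ratio} in the covariance case, $g_\theta=\partial_\rho\ell_\theta$ and its derivatives have bounded kernels. Lemma~\ref{lem:moments}(i) therefore bounds their centred moments under every parameter value. The weights $R(G_k)$ have bounded moments and a mean bounded away from zero. Conditionally on the data, it follows that
\[
\tilde\mu=\E_{\tilde\theta}\,g+O_P(N^{-1/2}),\qquad\tilde I=\var_{\tilde\theta}\,g+o_P(1).
\]
The uniformity argument following \eqref{eq:empirical} also gives
\begin{equation}\label{eq:equicontinuity}
n^{-1}\sum_ig(Z_i)-\E_{\theta_0}g=n^{-1}\sum_ig_{\theta_0}(Z_i)-\E_{\theta_0}g_{\theta_0}+o_P(n^{-1/2}),
\end{equation}
and $\var_{\theta_0}\,g=I+o_P(1)$.

We move from $\theta_0$ to $\tilde\theta$ in two steps. First change $\tau$ from $1$ to $\tilde\tau$, which replaces $G$ by $\tilde\tau^{-1/2}G$. Since $\A$ is increasing, so is $R$, and \eqref{eq:R} gives $R(x+t\one)=e^tR(x)$. Thus $\log R$ is $1$-Lipschitz in the maximum norm, and $R(G)$ changes by $O(|\tilde\tau-1|)$ in every $L^p$. If $g$ has kernel $(W,w)$, then
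\[
\|g(\tilde\tau^{-1/2}G)-g(G)\|_p\leq C|\tilde\tau-1|(1+|\tr\,W|).
\]
By Lemma~\ref{lem:energy}, $|\tr\,W|\leq|\tr\,W_\DD|+CL^{1/2}|\tilde\theta-\theta_0|=o_P(L^{1/2})$, while $\tilde\tau-1=O_P\{(nL)^{-1/2}\}$. This first step therefore changes the mean of $g$ by $o_P(n^{-1/2})$ and its variance by $o_P(1)$.

Next change $\rho$ from $\rho_0$ to $\tilde\rho$, keeping $\tau=\tilde\tau$. Along this segment $\partial_\rho\var_\theta\,g$ is a centred third moment, so it is bounded. Moreover
\[
\partial_\rho\E_\theta\,g={\rm cov}_\theta(g,g_\theta)=\var_\theta\,g+O(|\tilde\rho-\rho_0|).
\]
As $\tilde\rho-\rho_0=O_P(n^{-1/2})$ and $N/n\to\infty$, we conclude that
\[
\tilde I=I+o_P(1),\qquad\tilde\mu=\E_{\theta_0}g+I(\tilde\rho-\rho_0)+o_P(n^{-1/2}).
\]
Substituting these relations and \eqref{eq:equicontinuity} into the definition of $\bar\rho$ yields
\[
\bar\rho-\rho_0=\frac1{nI}\sum_{i=1}^n\{g_{\theta_0}(Z_i)-\E_{\theta_0}g_{\theta_0}\}+o_P(n^{-1/2}).
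\]
The summands have variance $I\asymp1$ and bounded fourth moments, so Lyapunov's theorem completes the proof. \hfill$\Box$

\end{document}
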